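# A Fixed Set of Queries Learns All Kolmogorov-Easy Circuit Expressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A circuit expression is easy if it can be generated in polynomial time from a seed of logarithmic length. Balcázar, Buhrman, and Hermo proved that such expressions can be learned in polynomial time from membership queries and an NP oracle. Their proof passes through advice classes, a relativized NP oracle, and a lowness theorem. We give a direct proof that needs none of these. The learner asks a single batch of queries, the same for every target, and outputs an easy expression consistent with the answers. The lowness theorem becomes a corollary. We also give short, complete proofs of their characterizations of the sets with easy expressions and of those learnable without the oracle.

## 1. Introduction

This paper is about exact learning from membership queries [1]. A learner receives a length bound $n$ and may ask whether words of its choice belong to an unknown set $A$. It must then describe $A$ correctly on all words of length up to $n$. The descriptions considered here are the circuit expressions of Watanabe and Gavaldà [9, 10].

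Polynomially many queries cannot identify an arbitrary small circuit, which might accept just one unknown word. Balcázar, Buhrman, and Hermo [3] therefore considered expressions of logarithmic time-bounded Kolmogorov complexity. Their main result (Corollary 9 there) is that these are learnable in polynomial time from membership queries and an NP oracle.

The proof in [3] has three stages. First, expressions are translated into advice words and back (their Theorem 6). Second, an advice word is found by a search with an oracle in $\mathrm{NP}^A$ (their Theorem 7). Third, this oracle is removed by the lowness theorem $\mathrm{NP}^A\subseteq \mathrm{P}^{A\oplus SAT}$ (their Theorem 8). The last stage rests on an elimination game, in which an advice word is discarded either for being equivalent to another or for contradicting a query.

Our proof keeps one ingredient of that game: an NP oracle can find a word on which two candidates disagree. We apply it to the expressions themselves, before looking at the target. This gives a polynomial-size set of words such that any two candidates that agree on it agree up to length $n$, and the theorem follows at once. The argument uses no advice words and no relativized oracle. It also dispenses with the game, so equivalent candidates need no treatment and there is no set of survivors to maintain. The conclusion is slightly stronger, since neither the membership queries nor the NP queries depend on the target.

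Sets of words that separate all the concepts in a class are a standard tool. They are the universal identification sequences of Goldman, Kearns, and Schapire [7], and the equivalent test sets of Bshouty's survey [6, Section 2.3]. The generic construction in [6] takes time polynomial in the size of the domain, which for us is exponential. Our contribution is only the observation that this notion, together with the ingredient taken from [3], suffices for the whole proof.

Two later results are related, and we use neither. Köbler and Lindner [8] turn polynomial query complexity into polynomial time for general classes, but with a $\Sigma_2^p$ oracle. Balcázar and Buhrman [2] show that easy expressions are learnable with no oracle if and only if every NE-predicate is E-solvable. (We quote that statement from memory and have not been able to consult its proof.)

Section 3 proves the main theorem. Section 4, on which that proof does not depend, derives the two characterizations announced in the abstract of [3]. We do not treat their polylogarithmic extensions.

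## 2. Preliminaries

### Complexity Theory

Words are binary, logarithms are to base 2, and length bounds $n$ are at least 2. A set $A$ is in Full-P/log if there are a set $B\in\mathrm P$, a constant $a$, and advice words $w_n$ with $|w_n|\le a\log n$ such that
$$x\in A\iff\langle x,w_n\rangle\in B\qquad\text{whenever } |x|\le n.$$
Tally2 is the class of subsets of $\{0^{2^j}\mid j\ge0\}$. We write $A\in E_T(\mathrm{Tally2})$ if $A\in \mathrm P^T$ and $T\in\mathrm P^A$ for some $T\in\mathrm{Tally2}$.

Circuit expressions are built from single-output boolean circuits by union, concatenation, and Kleene star. A circuit denotes the set of inputs it accepts. Whether an expression accepts a word is decidable in polynomial time, by dynamic programming over subexpressions and subwords. The expressions that agree with $A$ on all words of length at most $n$ form the set $CEX(A,n)$.

We fix a universal machine $U$ with the usual efficiency property: for each machine $M$ there is a word $p$ such that $U(py)$ simulates $M(y)$ with polynomial overhead.

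### Bounded Learning

A learner is a deterministic algorithm that receives $0^n$, asks membership queries to the target $A$, and outputs a member of $CEX(A,n)$. Any further oracle is mentioned explicitly.

As in [3], the learner may depend on the constant that bounds the complexity of the target. This is unavoidable: every singleton is easy for some constant, and identifying a singleton of length $n$ takes $2^n-1$ queries in the worst case.

## 3. Learning easy circuit expressions

We begin by naming the candidates among which the learner must choose.

**Definition 1.** For an integer $c\ge1$, let $\mathcal E_c(n)$ be the set of circuit expressions that $U$ outputs within $n^c$ steps on some input of length at most $c\log n$. Such an input is a *seed* of the expression. A set $A$ has *easy circuit expressions*, with constant $c$, if $\mathcal E_c(n)\cap CEX(A,n)\neq\emptyset$ for every $n$.

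This is Definition 5 of [3]. Measuring seed length and time against the size of the expression would only change the constant, because the size is at most $n^c$ and can be padded to at least $n$.

**Theorem 2.** *For every $c$ there is a polynomial-time learner, using membership queries and the oracle SAT, that outputs an expression in $\mathcal E_c(n)\cap CEX(A,n)$ and its seed whenever such an expression exists. All its queries depend only on $c$ and $n$.*

*Proof.* The learner proceeds as follows.

1. List $\mathcal E_c(n)$ by running $U$ for $n^c$ steps on every input of length at most $c\log n$.
2. For each pair of listed expressions that disagree on some word of length at most $n$, find one such word. Let $Q$ be the set of words found.
3. Query all the words of $Q$. Output, with its seed, any listed expression that agrees with $A$ on $Q$.

Let $D\in\mathcal E_c(n)\cap CEX(A,n)$. Since $D$ passes the test in step 3, some expression $C$ is output. Both agree with $A$ on $Q$, so they agree with each other on $Q$. By step 2, they agree on all words of length at most $n$. Hence $C\in CEX(A,n)$.

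There are fewer than $2n^c$ seeds, so only the search in step 2 needs a time bound. It is the usual prefix search, with the NP question "do the two expressions disagree on some word of length at most $n$ that begins with $u$?". Start with $u$ empty, and skip the pair if the answer is no. Otherwise, while the expressions agree on $u$ itself, replace $u$ by $u0$ if the answer for $u0$ is yes, and by $u1$ if it is no. This takes at most $n+1$ queries to SAT. □

The model of [3] also gives the learner a bound on the size of its output. The expressions that pass step 3 are exactly the correct members of $\mathcal E_c(n)$, so choosing a shortest one meets every size bound that any of them meets.

Corollary 9 of [3] is phrased for sets in Full-P/log. To match that wording we need only the routine translation of advice into circuits, as in [3].

**Lemma 3.** *Every set $A\in$ Full-P/log has easy circuit expressions. A seed for length $n$ is computable in polynomial time from $0^n$ and the advice word $w_n$.*

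*Proof.* Let $B\in\mathrm P$ be the set that interprets the advice. For each $m\le n$, the standard simulation of machines by circuits gives a circuit with $m$ inputs that accepts $x$ exactly when $\langle x,w_n\rangle\in B$. The union of these circuits is in $CEX(A,n)$, and a fixed program builds it from $n$ and $w_n$ in time polynomial in $n$. That program, followed by a self-delimiting binary code of $n$ and by $w_n$, is a seed of length $O(\log n)$. □

Together with Theorem 2, this gives:

**Corollary 4.** *Every set in Full-P/log has a polynomial-time learner that finds easy circuit expressions for it from membership queries and an NP oracle.*

Lowness, which in [3] is a step towards learnability, now follows from it.

**Corollary 5.** *Every set $A\in$ Full-P/log satisfies $\mathrm{NP}^A\subseteq\mathrm P^{A\oplus SAT}$.*

*Proof.* Let $M$ be a nondeterministic oracle machine clocked by a polynomial $p\ge2$. On input $x$, learn an expression $C\in CEX(A,p(|x|))$. Then ask SAT whether $M$ accepts $x$ when its queries are answered by evaluating $C$. □

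## 4. Learning without the NP oracle

We next identify the sets to which Theorem 2 applies, and those for which SAT can be dropped. These are Theorems 6 and 10 of [3], and one cycle of implications proves both. The equivalence of ii/ and iii/ below, and the idea of storing information only for the lengths $2^{2^k}$, are due to Balcázar, Hermo, and Mayordomo [5]; see also [4].

**Theorem 6.** *For every set $A$, these conditions are equivalent:*

*i/ $A$ has easy circuit expressions.*

*ii/ $A\in\mathrm P^T$ for some $T\in\mathrm{Tally2}$.*

*iii/ $A\in$ Full-P/log.*

*Moreover, seeds of easy circuit expressions for $A$ can be found in polynomial time from membership queries alone if and only if $A\in E_T(\mathrm{Tally2})$.*

*Proof.* Identify $T\in\mathrm{Tally2}$ with the infinite sequence whose bit $j$ tells whether $0^{2^j}\in T$.

i/ $\Rightarrow$ ii/. Let $c$ be the constant of $A$, and put $d=c+1$ and $n_k=2^{2^k}$ for $k\geq 0$. Choose a seed $s_k$ of an expression in $\mathcal E_c(n_k)\cap CEX(A,n_k)$, so that $|s_k|\le c2^k$. Define $T$ by writing $s_k$, padded with $10\cdots0$, in the block of positions $d2^k\le j<d2^{k+1}$. The first $d$ bits are zero. Block $k$ corresponds to words whose lengths lie between $n_k^d$ and $n_k^{2d}$.

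Given $x$, take the least $k$ with $n_k\ge|x|$. Then $n_k\le\max(2,|x|^2)$. So in polynomial time we can read $s_k$ from $T$, run $U$ on it, and evaluate the resulting expression on $x$.

ii/ $\Rightarrow$ iii/. On inputs of length at most $n$, a polynomially clocked reduction to $T$ can reach only the first $O(\log n)$ bits of the sequence. Take these bits as $w_n$. Let $B$ contain $\langle x,w\rangle$ when the reduction accepts $x$ using the sequence $w000\cdots$.

iii/ $\Rightarrow$ i/ is Lemma 3.

For the last claim, suppose that a learner finds seeds from membership queries alone, and use its outputs as the $s_k$ above. Then $A\in\mathrm P^T$. A word of block $k$ has length at least $n_k$, which leaves time to run the learner on $0^{n_k}$, so $T\in\mathrm P^A$ as well.

Conversely, suppose that $A\in\mathrm P^T$ and $T\in\mathrm P^A$. The advice $w_n$ above records membership in $T$ of words of length polynomial in $n$. It is therefore computable in polynomial time with queries to $A$, and Lemma 3 turns it into a seed. □

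Finally, we show that the one use of SAT in Theorem 2 is inherent in the problem: any learner for easy expressions already finds the words needed in step 2. This is in the spirit of the result of [2] quoted above.

**Proposition 7.** *Let $X$ be any oracle, possibly empty. Suppose that, for every $c$, some polynomial-time learner with oracle $X$ learns from membership queries all sets that have easy circuit expressions with constant $c$. Then, for every $c$, step 2 can be carried out in polynomial time with oracle $X$.*

*Proof.* Fix $c$. For each $n$ and each pair $C,D\in\mathcal E_c(n)$, consider the set
$$S=\{x10^{\,n-|x|}\mid |x|\le n,\ C\text{ and }D\text{ disagree on }x\}\subseteq\{0,1\}^{n+1}.$$
All these sets, and the empty set, have easy circuit expressions with a common constant $c'$. Indeed, for length bounds up to $n$ a fixed expression for $\emptyset$ is correct. For larger bounds, a circuit for $S$ can be built in time polynomial in $n$ from $n$ and the seeds of $C$ and $D$.

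Run the learner for $c'$ on $0^{n+1}$ with the empty target. If a nonempty $S$ contained none of its queries, the learner would give the same output on target $S$, and that output would be wrong. So its queries meet every nonempty $S$. Delete the final $10\cdots0$ from each query of length $n+1$ that contains a 1. The resulting list contains a word for every pair in step 2, and evaluating the pair on the list finds it. □

## References

1. D. Angluin: "Queries and concept learning". *Machine Learning* **2** 1988, 319–342.
2. J. L. Balcázar, H. Buhrman: "Characterizing the learnability of Kolmogorov easy circuit expressions". Technical report.
3. J. L. Balcázar, H. Buhrman, M. Hermo: "Learnability of Kolmogorov-easy circuit expressions via queries". In: *Computational Learning Theory (EuroCOLT '95)*, Springer-Verlag 1995, 112–124.
4. J. L. Balcázar, M. Hermo: "The structure of logarithmic advice complexity classes". *Theoretical Computer Science* **207** 1998, 217–244.
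5. J. L. Balcázar, M. Hermo, E. Mayordomo: "Characterizations of logarithmic advice complexity classes". In: *Information Processing 92*, Elsevier 1992, vol. 1, 315–321.
6. N. H. Bshouty: "Exact learning from an honest teacher that answers membership queries". arXiv:1706.03935, 2017.
7. S. A. Goldman, M. J. Kearns, R. E. Schapire: "Exact identification of read-once formulas using fixed points of amplification functions". *SIAM Journal on Computing* **22** 1993, 705–726.
8. J. Köbler, W. Lindner: "Oracles in $\Sigma_2^p$ are sufficient for exact learning". In: *Algorithmic Learning Theory (ALT '97)*, Springer-Verlag 1997.
9. O. Watanabe: "A framework for polynomial time query learnability". *Mathematical Systems Theory* **27** 1994, 211–229.
10. O. Watanabe, R. Gavaldà: "Structural analysis of polynomial time query learnability". *Mathematical Systems Theory* **27** 1994, 231–256.
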